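# PERIODIC MIN-UP/MIN-DOWN POLYTOPES ARE UNIVERSAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Leung and Margot described the on/off schedules of a machine with minimum up and down times by inequalities with coefficients $0,\pm1$. We show that no such description exists in the on/off variables when the horizon is closed into a cycle. For any fixed minimum times that are both at least 40, or both odd and at least 11, every list of integers occurs among the coefficients of a facet once the horizon $T$ is long enough, and the largest coefficient is $2^{\Theta(T)}$. When the minimum times may vary, every rational polytope is affinely isomorphic to a face of the polar, and testing membership is P-complete. We also exhibit exponentially large coefficients on horizons that admit only two start-ups.

Keywords: mixed integer programming, facet, separation, universality, P-completeness, cyclic scheduling, unit commitment

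## Introduction

Background on polyhedra and total unimodularity can be found in (Schrijver, 1986). A machine is either *up* ($x_t=1$) or *down* ($x_t=0$) in each period $t$. After a start-up it has to remain up for $L$ periods, and after a shut-down it has to remain down for $\ell$ periods. Let $P_T(L,\ell)$ be the convex hull of the feasible vectors on the horizon $[1,T]$. (Lee, Leung and Margot, 2004) proved that $P_T(L,\ell)$ is described by their *alternating inequalities*, whose coefficients are $0,\pm1$, and that these can be separated in time $O(T)$.

We ask whether this description extends to a plan that repeats every $T$ periods. A *schedule* is a $T$-periodic 0/1 sequence in which every maximal run of 1's has length at least $L$ and every maximal run of 0's has length at least $\ell$. The two constant sequences are included. The *periodic min-up/min-down polytope* $C_T(L,\ell)\subseteq\mathbb R^T$ is the convex hull of the schedules. It differs from $P_T(L,\ell)$ only in that the restrictions also apply between period $T$ and period 1.

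On a non-periodic horizon, (Rajan and Takriti, 2005) give a linear-size description with start-up variables, and (Queyranne and Wolsey, 2017) allow maximum run lengths and time-dependent bounds. Formulations in the on/off variables alone remain of interest (see (Tian, Pan and Li, 2026)). The closest work to ours is (Kalinowski, Lidén and Waterer, 2018), on periodic sequences with lower and upper bounds on the runs. They show that the periodic versions of the standard formulations are not integral, find some facets in the space of on/off and start-up variables, and give compact extended formulations. In the start-up variables alone, our schedules are the stable sets of a circular interval graph. Each facet of that polytope has at most two distinct nonzero coefficients (Eisenbrand, Oriolo, Stauffer and Ventura, 2008).

These results might suggest that $C_T(L,\ell)$ needs just one more simple family of inequalities, and we know of no earlier lower bound on its coefficients. We prove instead a universality theorem, in the tradition of (Billera and Sarangarajan, 1996), (De Loera and Onn, 2006) and (Průša and Werner, 2015).

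In Section 1, we construct facets with prescribed coefficients for all sufficiently large fixed $L$ and $\ell$. Letting $L$ and $\ell$ grow, we realize every rational polytope as a face of the polar. In Section 2, we deduce that membership is P-complete when $L$ and $\ell$ are part of the input. In Section 3, we give explicit facets with exponentially large coefficients for $L=\ell$ and $T=4L+3$.

Notation and terminology: We put $H:=L+\ell$ and assume that $T>H$. Intervals of times consist of integers, and $\mathbf e$ is the all-1 vector. There is a *start-up* at $t$ if $(x_{t-1},x_t)=(0,1)$, and a *shut-down* at $t$ if $(x_{t-1},x_t)=(1,0)$. Both are *switches*. A *$k$-schedule* has $k$ start-ups modulo $T$. An inequality is *reduced* if its left-hand coefficients are integers with greatest common divisor 1. The letter $c$ denotes a sufficiently large absolute constant, not always the same one.

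## 1 Facet Structure

Comparing 1-schedules with $L$ and $L+1$ up periods shows that $C:=C_T(L,\ell)$ is full-dimensional. The average of its vertices is an interior point and a multiple of $\mathbf e$. As $\mathbf 0,\mathbf e\in C$, the point $\mathbf e/2$ is also interior. The facets of $C$ therefore correspond to the vertices of the *polar*

$$C^\circ:=\{\mathbf a\ :\ \langle \mathbf a,\mathbf x-\mathbf e/2\rangle\le1\text{ for all }\mathbf x\in C\}.$$

We begin by fixing the number of start-ups, in the manner of (Bartholdi, Orlin and Ratliff, 1980), and by using the cumulative variables of (Queyranne and Wolsey, 2017). For an integer $k$ with $0\le k\le T/H$, consider the system, over all $t\in\mathbb Z$,

$$
\begin{gathered}
U_{t-1}\le U_t,\qquad D_{t-1}\le D_t,\qquad D_{t+L}\le U_t,\qquad U_{t+\ell}\le D_t+1,\\
U_{t+T}=U_t+k,\qquad D_{t+T}=D_t+k .
\end{gathered}\tag{1}
$$

Reading $U_t$ and $D_t$ as running counts of start-ups and shut-downs, we see that the $k$-schedules are exactly the vectors $U-D$ for integer solutions of (1). This is a system of difference constraints in $2T$ variables, so it is totally unimodular.

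The first proposition is an instance of discrete midpoint convexity (see (Murota, 2003)).

**Proposition 1** *The sum of a $(k-1)$-schedule and a $(k+1)$-schedule is also a sum of two $k$-schedules. Hence, for every $\mathbf a$, the maximum of $\langle\mathbf a,\mathbf x\rangle$ over the $k$-schedules is concave in $k$.*

**Proof:** Average the two corresponding solutions of (1). Round the average down in every coordinate, and also up in every coordinate. Both roundings satisfy (1) for $k$, and their sum is the sum of the original solutions. □

**Proposition 2** *The coefficients of a reduced facet-describing inequality of $C$ have absolute value at most $\sqrt T\,2^T$. If $T<2H$, they have absolute value at most $T^2$.*

**Proof:** By Proposition 1, the values of $k$ for which the facet contains a $k$-schedule form an interval. By the same proposition and induction, the schedules for the first two values (or the only value) affinely span the facet.

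For fixed $k$, the $k$-schedules in the facet come from a face of (1). The affine hull of this face is obtained by fixing some differences of variables. Its direction space is thus spanned by the indicator vectors of the classes of a partition of the $2T$ variables. Their images under $(U,D)\mapsto U-D$ are the rows of a node-arc incidence matrix with $T$ columns.

So the direction space of the facet has a basis consisting of at most one difference of two schedules, together with $r\le T$ vectors in $\{0,\pm1\}^T$ whose support sizes $s_i$ sum to at most $4T$. Since $s\le 4\exp(s/4-1)$, we have $\prod s_i\le4^T$. The maximal minors of the basis, with suitable signs, form an integer normal vector. Hadamard's inequality bounds them by $\sqrt T\,2^T$.

If $T<2H$, then $k\le1$. There are only two 0-schedules, so all but at most two basis vectors can be taken from a single incidence matrix. Expanding along the exceptional rows gives the bound $T^2$. □

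Next we identify some faces of $C^\circ$. A *trajectory* is an infinite sequence of switches at times $t_0<t_1<\cdots$ that alternate in kind and respect the minimum up and down times. It need not be periodic. Let $\Omega$ be a $T$-periodic set of switches containing both kinds. A trajectory in $\Omega$ is *greedy* if each switch after the first is the earliest possible one in $\Omega$. A greedy trajectory is eventually periodic modulo $T$, so it has a *rate* $\lim_i iT/(2t_i)$. This is its average number of start-ups per horizon. The following proof is the usual argument for rotation numbers.

**Proposition 3** *All greedy trajectories in $\Omega$ have the same rate $\rho(\Omega)$. For an integer $k\ge1$:*

*(i) some $k$-schedule has all of its switches in $\Omega$ if and only if $\rho(\Omega)\ge k$;*

*(ii) if $\rho(\Omega)>k$, then every greedy trajectory satisfies $t_{2k}<t_0+T$.*

**Proof:** If a greedy trajectory begins no later than another trajectory in $\Omega$, and with the same kind of switch, then it is no later at every step. We can arrange this by dropping a first switch and shifting by a multiple of $T$. This proves the first assertion and the "only if" part of (i).

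If a greedy trajectory has $t_{2k}\le t_0+T$, then $t_0,\dots,t_{2k-1}$ define a $k$-schedule. If none does, then $\rho(\Omega)\le kT/(T+1)$. This proves (i). Finally, $t_{2k}\ge t_0+T$ implies $t_{2kr}\ge t_0+rT$ for all $r$, by the same comparison, and hence $\rho(\Omega)\le k$. □

A *pattern* is a $T$-periodic map $w:\mathbb Z\to\{0,1,*\}$ taking both values 0 and 1. We speak of 0-times, 1-times and $*$-times. A *price vector* for $w$ is a vector $\mathbf p\in[0,1]^T$ that agrees with $w$ except at the $*$-times. A start-up at $t$ costs $p_t$, and a shut-down at $t$ costs $1-p_t$. Start-ups at 0-times and shut-downs at 1-times are called *free*, and $\Omega_w$ is the set of free switches.

A $k$-schedule $\mathbf x$ costs $k-\sum_{t=1}^T p_t(x_{t-1}-x_t)$ per horizon. For an integer $\kappa\ge2$, let $R(w,\kappa)$ be the polytope of price vectors under which every $\kappa$-schedule costs at least 1. We associate with $\mathbf p\in R(w,\kappa)$ the inequality

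$$\sum_{t=1}^T p_t(x_{t-1}-x_t)\le\kappa-1 .\tag{2}$$

**Theorem 4** *Suppose that $\rho(\Omega_w)>\kappa-1$. Then there is a list $X$ of at most $2T$ schedules such that the inequalities (2) are, up to positive scaling, exactly the nonzero valid inequalities that are tight on all of $X$. In particular, $R(w,\kappa)$ is affinely isomorphic to a face of $C^\circ$, and its vertices give exactly the facets of $C$ containing $X$.*

**Proof:** Let $t<t'$ be consecutive 0-times, and follow the greedy trajectory in $\Omega_w$ that begins with a start-up at $t_0=t'$. By Proposition 3(ii), the 0-time $t_{2\kappa-2}$ is less than $t'+T$, so it is at most $t+T$. Therefore, for each $s\in[t,t']$, the switches $s,t_1,\dots,t_{2\kappa-3}$ define a $(\kappa-1)$-schedule $\mathbf x^s$. All of its switches, except possibly the one at $s$, are free. Put $\mathbf x^t$ and $\mathbf x^{t'}$ into $X$. Do this for all such pairs modulo $T$, and likewise for consecutive 1-times, beginning with a shut-down.

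Let $\mathbf a\in C^\circ$ be tight on $X$. As $\mathbf x^t-\mathbf x^{t'}$ is plus or minus the indicator vector of $[t,t')$, the entries of $\mathbf a$ sum to zero on each such interval. In particular, $\langle\mathbf a,\mathbf e\rangle=0$. We can thus write $(\kappa-1)a_t=p_{t+1}-p_t$, where $\mathbf p$ is $T$-periodic, zero at the 0-times, and constant at the 1-times. The inequality given by $\mathbf a$ is now (2). Tightness on $X$ shows that the constant is 1. Validity at the schedules $\mathbf x^s$ gives $p_s\ge0$ and $p_s\le1$ for all $s$. Validity at the $\kappa$-schedules gives $\mathbf p\in R(w,\kappa)$.

Conversely, let $\mathbf p\in R(w,\kappa)$, and let $\nu(k)$ be the maximum of the left-hand side of (2) over the $k$-schedules. Costs are nonnegative, so $\nu(k)\le k$. The schedules in $X$ cost nothing, so they are tight and $\nu(\kappa-1)=\kappa-1$. If there are $\kappa$-schedules, then $\nu(\kappa)\le\kappa-1$, and concavity gives $\nu(k)\le\kappa-1$ for all larger $k$. Hence (2) is valid. □

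We can now state the main result. Put $\gamma:=2$ if $L$ and $\ell$ are both odd, and $\gamma:=8$ otherwise.

**Theorem 5**

*(i) Let $L,\ell\ge5\gamma$. Let $v_1,\dots,v_d$ be integers of absolute value at most $2^h$, where $d$ and $h$ are positive integers. If $T\ge c\,dhH^2$, then some reduced facet-describing inequality of $C_T(L,\ell)$ has $v_1,\dots,v_d$ as the coefficients of $d$ distinct variables.*

*(ii) Let $Q=\{\xi\ge\mathbf 0: A\xi=\mathbf b\}$ be contained in the unit cube, where $A$ and $\mathbf b$ are integral of total binary length $B$. If $L,\ell\ge cB$ and $T\ge cB^2H^2$, then $Q$ is affinely isomorphic to a face of $C_T(L,\ell)^\circ$.*

Every rational polytope takes the form in (ii) when we use its suitably scaled slacks as coordinates. Part (i) and Proposition 2 show that, for fixed $L,\ell\ge5\gamma$, the largest coefficient of a reduced facet-describing inequality is $2^{\Theta(T)}$.

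The proof rests on three lemmas, which use the following game. A token sits in one of the *channels* $j\in\mathbb Z$. A *program modulo $N$* is a finite list of instructions of two kinds, with congruences taken modulo $N$.

- clear$(j)$: a token in a channel $\equiv j$ must move up one channel, at no cost.
- toll$(j,j';z)$, where $j\not\equiv j'$ and the variable $z$ belongs to no other instruction: a token in a channel $\equiv j$ may move down one channel at cost $z$, and a token in a channel $\equiv j'$ may move down one channel at cost $1-z$.

In a *play*, the token starts in any channel and goes through the instructions in order, moving at most once in each. The play *wins* if it ends in a lower channel than it started in. For a program $\Pi$, let $R(\Pi)$ be the set of values of the variables, each between 0 and 1, for which every winning play costs at least 1. A *lane* is a channel to which no clear instruction applies.

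**Lemma 6** *Let $\Pi$ be a program modulo $N$ with $m\ge1$ instructions and at least two lanes modulo $N$. Let $L,\ell\ge\gamma N$ and $T\ge c\,mNH^2$. Then there are a pattern $w$ and an integer $\kappa\ge2$ such that*

*(i) the $*$-times modulo $T$ correspond bijectively to the variables of $\Pi$, and both neighbors of each $*$-time are 0-times;*

*(ii) $\rho(\Omega_w)>\kappa-1$;*

*(iii) $R(w,\kappa)=R(\Pi)$ under this correspondence.*

**Proof:** We construct a background on which greedy trajectories follow parallel tracks, and then edit it so that they carry out $\Pi$.

(a) *Tracks.* There is an $H$-periodic set $S\subseteq\mathbb Z$ with $S\cap(S+L)=\emptyset$ whose consecutive elements differ by at most $\gamma$. If $L$ and $\ell$ are odd, take the even integers.

Otherwise $H\ge32$, and we can cut $\mathbb Z/H\mathbb Z$ into arcs of four or five residues, with no two arcs of five adjacent. A theorem of (Haxell, 2001) states that if the vertices of a graph of maximum degree at most $\Delta$ are partitioned into classes of size at least $2\Delta$, then some stable set meets every class. Apply it with $\Delta=2$ to the graph joining each residue $s$ to $s+L$.

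Number the elements of $S$ in increasing order as $o_k$, $k\in\mathbb Z$. Then $o_{k+M}=o_k+H$ for some $M\ge H/\gamma\ge2N$. The *background* is 0 on $S$ and 1 elsewhere.

For a trajectory beginning with a start-up, define the *offset* of $t_{2i}$ to be $t_{2i}-iH$, and that of $t_{2i+1}$ to be $t_{2i+1}-iH-L$. The minimum up and down times say exactly that offsets never decrease. In the background, every switch with offset in $S$ is free, and every free start-up has its offset in $S$. So, by its next start-up, a greedy trajectory in the background reaches the least $o_k$ that is at least its present offset. It then keeps this offset, and we say that it is on *track* $k$.

(b) *Edits.* We use two kinds of local edit. Throughout, trajectories are greedy in a set $\Omega$ consisting of the free switches and any chosen switches at $*$-times. A trajectory on a track already switches as early as the minimum times allow. It is therefore disturbed only if one of its own switches is missing from $\Omega$.

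A *push at $k$* changes the background to 1 at one time $t\equiv o_k \pmod H$. A trajectory on a track $\equiv k\pmod M$ moves up one track, and the others are unaffected.

For the second edit, note that $o_0+\ell\notin S$, because $o_0+\ell+L\in S$. Define $\mu$ by $o_\mu<o_0+\ell<o_{\mu+1}$. From $o_{\mu+1}-o_0>\ell\ge\gamma N$ and $o_M-o_\mu>L\ge\gamma N$ we get

$$\mu\ge N,\qquad M-\mu\ge N+1 .\tag{3}$$

Choose $t\equiv o_0\pmod H$, and put

$$t^-:=t-(o_0+\ell-o_\mu),\qquad t^+:=t+(o_{\mu+1}-o_0-\ell).$$

These are the consecutive elements of $S+L$ on either side of $t$. A *gate* puts $*$ at $t$ and 0 on the rest of $[t^-,t^+]$. Among the switches with offset in $S$, only three cease to be free: the start-up at $t$ and the shut-downs at $t^-$ and $t^+$. As $t^+-t^-\le\gamma<\min\{L,\ell\}$, a trajectory switches at most once in $[t^-,t^+]$.

A trajectory on track 0 that cannot start up at $t$ is delayed to an offset in $(o_0,o_1]$. One on track $\mu$ shuts down at $t$ if it can, at an offset in $(o_\mu,o_{\mu+1})$. Otherwise it shuts down after $t^+$, at an offset in $(o_{\mu+1},o_{\mu+2}]$, and so does one on track $\mu+1$. By (a), the gate has the effect shown in Figure 1.

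| Track before | Track after |
|---|---|
| $0$ | $0$ if the start-up at $t$ is in $\Omega$, and $1$ otherwise |
| $\mu$ | $\mu+1$ if the shut-down at $t$ is in $\Omega$, and $\mu+2$ otherwise |
| $\mu+1$ | $\mu+2$ |
| any other | unchanged |

Figure 1: The effect of a gate, extended periodically with period $M$

We place each edit between $3H$ and $4H$ periods after the preceding one. Every trajectory is then back on a track before it meets the next edit.

(c) *Instructions.* A *placement* is a strictly increasing map $\pi:\mathbb Z\to\mathbb Z$ with $\pi(j+N)=\pi(j)+M$. Under it, track $\pi(j)$ represents channel $j$.

Pushes can change the placement without changing the channel of any trajectory. Suppose first that $\pi\le\pi'\le\pi+1$. Since $M>N$, there is a $j_0$ with $\pi(j_0+1)\ge\pi(j_0)+2$. For $j=j_0,j_0-1,\dots,j_0-N+1$ in turn, push at $\pi(j)$ if $\pi'(j)>\pi(j)$. This moves each required channel exactly once. For general $\pi'\ge\pi$, pass through the placements $\min\{\pi+r,\pi'\}$, $r=1,2,\dots$.

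Given any target placement $\pi'$, add to it the least multiple of $M$ that makes $\pi'\ge\pi$. Then $\pi'<\pi+2M$, so fewer than $2NM$ pushes suffice. We suppress this multiple of $M$ in describing the instructions.

To perform clear$(j)$, push at $\pi(j),\pi(j)+1,\dots,\pi(j+1)-1$.

To perform toll$(j,j';z)$, assume that $j<j'<j+N$. Change to the placement given by $\pi(j)=0$, $\pi(j')=\mu$ and

$$\pi(j+r)=r+1\quad(0<r<j'-j),\qquad \pi(j'+r)=\mu+r+2\quad(0<r<j+N-j').$$

By (3), this is a placement, and it avoids the tracks $1$, $\mu+1$ and $\mu+2$. Insert a gate, whose $*$-time $t$ corresponds to $z$.

The trajectories from channels $j$ and $j'$ that do not switch at $t$ are now on tracks $1$ and $\mu+2$. Update $\pi(j)$ and $\pi(j')$ to these values. Those that do switch at $t$ are on tracks $0$ and $\mu+1$. Push channel $j-1$ up to track $0$ and channel $j'-1$ up to track $\mu+1$, and update the placement again. In total, a trajectory in channel $j$ moves down one channel exactly when the start-up at $t$ is in $\Omega$. One in channel $j'$ does so exactly when the shut-down at $t$ is in $\Omega$. These switches cost $p_t$ and $1-p_t$, and we identify them with the two moves of the toll.

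Each instruction takes $O(NM)$ edits and raises the placement by $O(M)$.

(d) *Closing the horizon.* For $0\le j<N$, let $I_j:=[T+2\gamma j,\,T+2\gamma(j+1))$. These intervals have total length at most $H$. Choose an element $o_{\beta(j)}$ of $S$ in the first half of $I_j$. The least element of $S+T$ that is at least $o_{\beta(j)}$ also lies in $I_j$. Write it as $o_{\alpha(j+1)}+T$. Then $\alpha$ and $\beta$ extend to placements, related in this way for all $j$.

Starting with the placement $\alpha$, make the edits for $\Pi$, and let $\pi$ be the resulting placement. Let $\kappa$ be the largest integer with $\beta-\kappa M\ge\pi$, and change to the placement $\beta-\kappa M$. There are $O(mNM)$ edits, and $M\le H$. For large $c$, all of them therefore fit in $[5H,T-5H]$, and $\kappa\ge T/H-O(m)\ge2$. Let $w$ be the $T$-periodic extension of the edited background on $[0,T)$. It satisfies (i).

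(e) *Rates.* Let $f(j)$ be the final channel of the play that starts in $j$ and makes every available toll move belonging to $\Omega$. Each instruction acts monotonically on the channels. So $f$ is nondecreasing, and no play from $j$ whose toll moves belong to $\Omega$ ends below $f(j)$.

Suppose that a greedy trajectory has a start-up in $[3H,4H)$ with offset $o_{\alpha(j)}$. After the last edit, its offset is $o_{\beta(f(j))}-\kappa H$. From time $T$ on, it meets the background translated by $T$. Its start-up in $[T+3H,T+4H)$ therefore has offset $o_{\alpha(f(j)+1)}+T-\kappa H$.

Put $j_0:=j$ and $j_{r+1}:=f(j_r)+1$. By periodicity, the start-up $t_{2i}$ in $[rT+3H,rT+4H)$ has offset $o_{\alpha(j_r)}+r(T-\kappa H)$. This offset equals $t_{2i}-iH$, and $o_{\alpha(j_r)}=j_rH/N+O(H)$. Hence $i=r\kappa-j_r/N+O(1)$, that is,

$$\rho(\Omega)=\kappa-\lim_{r\to\infty}\frac{j_r}{rN}.\tag{4}$$

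For $\Omega=\Omega_w$, the map $f$ fixes every lane. If $j_r$ is at most some lane, then $j_{r+1}$ is at most the next lane. There are at least two lanes modulo $N$, so (4) gives $\rho(\Omega_w)\ge\kappa-1/2$. This proves (ii).

Now let $\Omega$ be arbitrary. If $f(j)<j$ for some $j$, then starting from this $j$ gives $j_r\le j$ for all $r$, and so $\rho(\Omega)\ge\kappa$. Otherwise $j_r\ge j_0+r$, and $\rho(\Omega)<\kappa$. By Proposition 3(i), there is a $\kappa$-schedule with its switches in $\Omega$ if and only if there is a winning play with its toll moves in $\Omega$.

A $\kappa$-schedule of cost less than 1 uses only free switches and switches at $*$-times. Adding the latter to $\Omega_w$, we obtain a winning play of no greater cost. Conversely, adding the toll moves of a winning play to $\Omega_w$, we obtain a $\kappa$-schedule of no greater cost. This proves (iii). □

A *unit system* is a list of equations in nonnegative variables, each stating that a sum of one, two or three variables equals 1. A variable may be repeated within an equation, and every variable must occur. Read the terms of all the equations in order, as a single list. The *span* of a variable runs from its first to its last occurrence. The system *uses $n$ registers* if each variable is assigned a register in $\{1,\dots,n\}$ so that variables sharing a register have disjoint spans.

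**Lemma 7** *Consider a unit system with $m$ equations that uses $n\ge1$ registers. There is a program $\Pi$ modulo $2n+3$, with $O(m+n)$ instructions and $n+1$ lanes modulo $2n+3$, such that the solution set of the system is affinely isomorphic to a face of $R(\Pi)$. The variables of $\Pi$ include those of the system. On this face, every other variable of $\Pi$ equals zero or a variable of the system.*

**Proof:** Pad each equation to three terms by repeating its last term, and mark the added terms as *dummy*. The program is as follows.

(0) Clear $1,3,\dots,2n-1,2n+1,2n+2$, in this order.

(1) For each equation, do the following.

  (1.1) For $s=1,2,3$, let $z$ be the $s$-th term and let $r$ be its register.

    (1.1.1) If this is the first occurrence of $z$, do clear$(2r-1)$ and toll$(2r,2r-1;z)$.

    (1.1.2) Do toll$(2n+4-s,\,2r-1;\,u)$, where $u$ is a new variable, called a *copy* of $z$.

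  (1.2) Do clear$(2n+1)$ and clear$(2n+2)$.

(2) Repeat step (0).

The lanes are $0,2,\dots,2n$ modulo $N=2n+3$. We claim that $R(\Pi)$ is the part of the unit cube where

$$u\le z\ \text{ for each copy $u$ of $z$},\qquad u_1+u_2+u_3\ge1\ \text{ for the three copies in each equation}.\tag{5}$$

A token can go from lane $2r$ to lane $2r-2$ by paying $z$ and then $1-u$. It can also go from lane $N$ to lane $2n$ by paying $u_1$, $u_2$ and $u_3$. These plays win, so (5) is necessary.

Conversely, consider a winning play. After step (0) the token is in a lane $\lambda$, no lower than its starting channel. After step (2) it is in a lower lane. Look at the part of the play that ends with its first arrival in the lane just below $\lambda$, and begins with its last departure from $\lambda$ before that.

Suppose that $\lambda\equiv2r$ with $1\le r\le n$. The token pays some $z$ to enter channel $\lambda-1$, and this channel is not cleared while the token is in it. So the token leaves in step (1.1.2), before another variable takes over register $r$. It thus pays $1-u$ for a copy $u$ of $z$.

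Suppose instead that $\lambda\equiv0$. Step (1.2) would return the token to $\lambda$, so it does not occur in this part of the play. The token therefore pays the three copies in a single equation. In both cases, (5) implies a cost of at least 1, which proves the claim.

Let $\psi$ be the sum of the following quantities: $z-u$ for each copy $u$ of a non-dummy term $z$; $u$ for each copy of a dummy term; and $u_1+u_2+u_3-1$ for each equation. All are nonnegative on $R(\Pi)$. The face on which $\psi=0$ is the required one. □

The last lemma is the familiar reduction by binary expansion (compare (De Loera and Onn, 2006) and (Průša and Werner, 2015)).

**Lemma 8** *A set $Q$ as in Theorem 5(ii), possibly empty, is affinely isomorphic to the solution set of a unit system with $O(B)$ equations.*

**Proof:** For values between 0 and 1, the relation $z_1+z_2=z_3$ is expressed by $z_1+z_2+z=1$ and $z_3+z=1$, with a new variable $z$. The equations $z_1=1$ and $z_1+z_0=1$ supply the constants 1 and 0.

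Choose $h=O(B)$ such that $2^h$ exceeds the sum of the absolute values of the data. Obtain the constants $2^{-1},\dots,2^{-h}$ by halving. Introduce variables for $2^{-h}\xi_j$, and by doubling obtain $2^{r-h}\xi_j$ whenever $2^r\le\max_i|A_{ij}|$. In each equation of $A\xi=\mathbf b$, move the negative terms to the other side and divide by $2^h$. Each side is now a sum of available variables, with one summand for each binary digit 1. Introduce variables for the partial sums, and equate the two totals. All of the new variables are affine functions of $\xi$, and they lie between 0 and 1 when $\xi\in Q$. □

**Proof: (Main Theorem)** For (ii), apply Lemma 8 and give each variable its own register. Lemma 7 yields a program with $O(B)$ instructions and $N=O(B)$. Now apply Lemma 6 and Theorem 4.

For (i), consider chains of equations that begin with $z_0=1$ and continue, at each step, with one of

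$$z_i+z_{i+1}=1,\qquad z_i+z_{i+1}+z_{i+1}=1 .$$

Such a chain has a unique solution and uses one register. Every multiple $\zeta$ of $2^{-h}$ between 0 and 1 ends a chain of at most $2h+1$ steps whose values are all multiples of $2^{-h}$. To see this, work backwards until 1 is reached. If $\zeta\le1/2$, precede it by $1-2\zeta$, which is 1 or has a smaller denominator. Otherwise, precede it by $1-\zeta$.

Concatenate chains for $|v_1|/2^h,\dots,|v_d|/2^h$ and $2^{-h}$. The resulting system has $O(dh)$ equations and uses one register, so Lemmas 7 and 6 apply with $N=5$. Its unique solution gives a vertex $\mathbf p$ of $R(w,\kappa)$ with $2^h\mathbf p$ integral. By Theorem 4, the inequality (2) describes a facet. Multiply it by $2^h$. At a $*$-time $t$ we have $p_{t-1}=p_{t+1}=0$, so the coefficients of $x_{t-1}$ and $x_t$ are $2^hp_t$ and $-2^hp_t$. Thus $\pm v_1,\dots,\pm v_d$ and $\pm1$ all occur, on distinct variables. In particular, the inequality is reduced. □

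## 2 Separation

The alternating inequalities for $P_T(L,\ell)$ amount to the conditions

$$\sum_{r<t\le s}\max\{0,x_t-x_{t-1}\}\le x_s\qquad(1\le r\le s\le T,\ s-r\le L),$$

together with the same conditions for $\mathbf e-\mathbf x$ and $\ell$. These can be checked independently of one another, so membership in $P_T(L,\ell)$ is in the parallel class NC. Linear optimization over $C_T(L,\ell)$ is also in NC, since fixing one start-up leaves a longest-path problem in an acyclic digraph. Membership in $C_T(L,\ell)$, on the other hand, is as hard as general linear programming under logarithmic-space reductions.

**Theorem 9** *Given $L$, $\ell$ and $\tilde{\mathbf x}\in\mathbb Q^T$, deciding whether $\tilde{\mathbf x}\in C_T(L,\ell)$ is P-complete under logarithmic-space reductions, even if $L=\ell$.*

**Proof:** The disjunctive formulation of (Balas, 1998), applied to the systems (1) with $U_0=0$, has polynomial size. So the problem is in P.

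For hardness, we reduce from the evaluation of NAND circuits, which is P-complete (Ladner, 1975). The first step is the standard encoding behind the P-hardness of linear programming (see (Dobkin, Lipton and Reiss, 1979)). For a gate $g$ with inputs $g'$ and $g''$, impose

$$0\le\xi_g\le1,\qquad \xi_g+\xi_{g'}\ge1,\qquad \xi_g+\xi_{g''}\ge1,\qquad \xi_g+\xi_{g'}+\xi_{g''}\le2 .$$

Fix the inputs at their given values and the output at 0. After adding slack variables, we have a set $Q$ as in Theorem 5(ii), which is empty exactly when the circuit outputs 1.

Apply Lemmas 8, 7 and 6, with one register per variable, with $L=\ell=2N+1$, and with $T$ polynomially bounded. The polytope $R:=R(w,\kappa)$ is given by (5) and the unit bounds, and it is nonempty. By Hadamard's inequality, the coordinates of any one of its vertices have a common denominator of at most $3^{T/2}<2^T$. The function $\psi$ in the proof of Lemma 7 has integer coefficients. So its minimum over $R$ is 0 if $Q\ne\emptyset$, and exceeds $2^{-T}$ if $Q=\emptyset$.

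Choose $\mathbf y\in\mathbb Q^T$ such that, for every price vector $\mathbf p$,

$$\sum_{t=1}^T p_t(y_{t-1}-y_t)=2^{-T}-\psi(\mathbf p).$$

To do so, prescribe the differences $y_{t-1}-y_t$ at the $*$-times according to the coefficients of $\psi$. Put the constant term at one 1-time, use one 0-time to make the differences sum to zero, and set the other differences to zero. Let $\bar{\mathbf x}$ be the average of the list $X$ of Theorem 4. Put $\tilde{\mathbf x}:=\bar{\mathbf x}+\varepsilon\mathbf y$, where $\varepsilon$ is the largest power of 2 with $\varepsilon\|\mathbf y\|_1\le1/(2T^22^T)$.

If a facet does not contain $X$, then its reduced inequality has slack at least $1/(2T)$ at $\bar{\mathbf x}$. By Proposition 2, it holds at $\tilde{\mathbf x}$. The other facets are given by (2) for the vertices $\mathbf p$ of $R$, and their slack at $\tilde{\mathbf x}$ is $\varepsilon(\psi(\mathbf p)-2^{-T})$. Hence $\tilde{\mathbf x}\in C$ if and only if $Q=\emptyset$.

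It remains to check the space bound. Here $S$ is the set of even integers. Every placement in Lemma 6 is given by an explicit formula in a bounded number of counters, so the edits can be generated in order in logarithmic space. Each schedule in $X$ is found by following one greedy trajectory. The remaining steps are local substitutions and additions, multiplications and comparisons of numbers of polynomial length. □

Thus, unless NC = P, no family of inequalities that can be tested in NC describes all of the polytopes $C_T(L,\ell)$. The theorem does not exclude a fast sequential separation algorithm.

## 3 A shorter horizon

The horizons in Theorem 5 admit many start-ups. If only one start-up fits, then the coefficients are at most $T^2$, by Proposition 2. In this section, we show that two start-ups already allow exponential growth, with a rate that does not depend on $L$.

Let $L=\ell\ge12$ and $T=4L+3$. Put $n:=\lfloor L/3\rfloor-3$ and $\theta_j:=2^{j-n}$ for $0\le j\le n$. For $0\le i\le3$ and $-6\le q<L$, let $b_i(q)$ be as in Figure 2, and define

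$$p_{iL+q}:=\begin{cases}b_i(q),&\text{for $i$ even};\\ 1-b_i(q),&\text{for $i$ odd}.\end{cases}$$

This covers all times modulo $T$. Since $L\ge3n+9$, a time covered twice lies in the first column of one row and the last column of another, and the two values agree.

| | $q<0$ | $q=3j$ | $q=3j+1$ | $q=3j+2$ | $q>3n+2$ |
|---|---|---|---|---|---|
| $b_0$ | $0$ | $\theta_j$ | $1$ | $\theta_j$ | $0$ |
| $b_1$ | $1$ | $1$ | $\theta_j$ | $\theta_j$ | $0$ |
| $b_2$ | $1$ | $1-\theta_j$ | $1-\theta_j$ | $1-\theta_j$ | $0$ |
| $b_3$ | $1$ | $0$ | $0$ | $1$ | $1$ |

Figure 2: The values $b_i(q)$. The three middle columns form *block* $j$, for $0\le j\le n$.

**Theorem 10** *For $L\ge12$, the inequality $\sum_t 2^np_t(x_{t-1}-x_t)\le2^n$ is reduced and describes a facet of $C_{4L+3}(L,L)$. It has a coefficient of absolute value $2^n>2^{T/12-4}$.*

**Proof:** Let $w$ be obtained from $\mathbf p$ by replacing its fractional entries with $*$. We apply Theorem 4 with $\kappa=2$.

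The 0-times include $-1,\ L,\ L+3n,\ 2L+3n,\ 3L+2$ and $T-1$. The 1-times include $1,\ 3n+2,\ L+3n+3,\ 2L-1,\ 3L,\ 3L+3$ and $T+1$. In both lists, consecutive entries differ by at most $L+2$. Two greedy steps therefore take at most $2(2L+1)<T$ periods, and $\rho(\Omega_w)>1$.

Next we show that $\mathbf p\in R(w,2)$. The runs of a 2-schedule have length at most $L+3$, so there is a switch in $[-6,L-4]$. Beginning with it, we can write the switching times as $iL+q_i$, where

$$-6\le q_0\le q_1\le q_2\le q_3\le q_0+3<L .$$

Every such quadruple gives two complementary 2-schedules. Their costs are $\Sigma:=\sum_ib_i(q_i)$ and $4-\Sigma$. So we need $1\le\Sigma\le3$. Writing $b_i$ for $b_i(q_i)$, we distinguish three cases.

(a) Suppose that $q_0<0$. Then $b_0=0$, so $\Sigma\le3$. Either $q_1<0$ and $b_1=1$, or $q_1$ and $q_2$ lie in block 0 and $b_1+b_2\ge1$.

(b) Suppose that $q_0\ge3n$. Then $b_2=0$, and at least one of $b_0$ and $b_3$ equals 1.

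(c) Suppose that $q_0$ lies in block $j<n$. All of the $q_i$ lie in blocks $j$ and $j+1$, so $\Sigma\ge2\theta_j+1-\theta_{j+1}=1$. If $q_0\not\equiv1\pmod3$, then $b_0+b_2\le1$. If $q_1\not\equiv0\pmod3$, then $b_1+b_2\le1$. Otherwise $q_0=3j+1$ and $q_1=3j+3$, which forces $b_3=0$. In each event, $\Sigma\le3$.

Finally, we show that $\mathbf p$ is a vertex. For $j<n$, the following quadruples, each shifted by $3j$, give tight constraints:

$$
\begin{aligned}
\Sigma=3:&\quad (0,0,0,2),\ (0,0,1,2),\ (0,0,2,2),\ (1,1,2,2),\ (1,2,2,2);\\
\Sigma=1:&\quad (0,2,3,3),\ (2,2,3,3).
\end{aligned}
$$

Regard the seven fractional entries of block $j$ as unknowns, and put $\theta:=b_0(3j)$. The first five equations make the three unknowns in row $b_2$ equal to $1-\theta$, and the two in row $b_1$ equal to $\theta$. The last two give $b_0(3j+2)=\theta$ and $2\theta=1-b_2(3j+3)$. The entry $b_2(3n)=0$ is fixed by $w$. By downward induction on $j$, these equations determine $\mathbf p$.

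So the inequality describes a facet. The coefficient of $x_{T-1}$ is $2^n(p_0-p_{-1})=1$, and that of $x_{3n+2}$ is $-2^n$. Lastly, $n\ge(L-11)/3>T/12-4$. □

Two questions remain open. We have not tried to minimize the thresholds 11 and 40 in Theorem 5(i). Some threshold is needed, because $C_T(1,1)$ is the cube, and we do not know which pairs $(L,\ell)$ have bounded coefficients as $T$ grows. Also, the exponent in Theorem 5(i) is of order $T/H^2$, while that in Theorem 10 is of order $T$. We do not know whether a single absolute constant $\delta>0$ gives coefficients of size $2^{\delta T}$ whenever $L=\ell$ and $T/L$ are large.
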